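# Sensing Sparse Tensors with Mixtures of Separable Matrices: Limits and Restricted Isometries

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work studies compressed sensing of tensors with measurement matrices that are sums of $r$ Kronecker products. Jokar and Mehrmann left the restricted isometry property of such sums as an open problem. We derive a lower bound on $r$ and show that independent random factors attain it up to logarithmic factors. For $q\times q$ signals with $s$ nonzero entries, measured by a square array of nearly $s$ numbers, the necessary and sufficient number of terms is $\min\{s,q\}/\sqrt s$ up to logarithms. In particular, polylogarithmically many terms raise the attainable sparsity from below $q$ to nearly $q^2$. For higher-order tensors and a near-minimal number of measurements, the bounds match until $s$ reaches the product of the two smallest mode sizes. For unique recovery of sparse tensors, they match at every order and sparsity level.

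## I. Introduction

Images, videos, and hyperspectral cubes are multiway arrays that are often sparse in a suitable basis. Compressed sensing (CS) recovers an array with $p$ entries, $s$ of them nonzero, from $m=O(s\log(ep/s))$ linear measurements. The standard condition for efficient and stable recovery is the *restricted isometry property* (RIP) [1], [2]. A dense random matrix has this property, but it has $mp$ parameters and makes no use of the modes of the array.

Kronecker CS [3] instead measures an $N$-way tensor with a *separable* matrix $A_1\otimes\cdots\otimes A_N$, where $A_n\in\mathbb R^{m_n\times p_n}$. This takes only $\sum_n m_np_n$ parameters, but many more measurements. If every mode is compressed, the RIP of order $s$ forces $m_n\ge s$ for all $n$, and hence $m\ge s^N$ [4].

Ghassemi, Shakeri, Sarwate, and Bajwa [5] met a similar tradeoff in dictionary learning. They replaced one separable matrix by a sum of a few and used the number of terms, the *separation rank*, to move between the separable and unstructured models. We carry their low separation rank (LSR) model over to the design of measurements, and ask how many terms restore the measurement rate of unstructured CS. This is a quantitative form of an open problem of Jokar and Mehrmann [4, Sec. 4], who asked how the RIP of a sum of Kronecker products relates to its summands.

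### A. Main Contributions

For $S\subseteq[N]$, write $m_S=\prod_{n\in S}m_n$ and $p_S=\prod_{n\in S}p_n$, with empty products equal to $1$. Our results are expressed through

$$\rho\triangleq\max_{S\subseteq[N]}\frac{\min\{s,p_S\}}{m_S}.\tag{1}$$

Our first contribution extends the inequality of [4] for one Kronecker product to arbitrary sums. It implies that every RIP matrix of order $s$ has separation rank at least $\rho$.

Our second and main contribution is a matching upper bound. For fixed order and accuracy, $O(s\log^4p)$ measurements and $O(\rho\log^6p)$ random separable terms suffice in two settings: for $N=2$ with no further restriction, and for any $N$ when $s\le\min_np_n$. If $m$ is within logarithmic factors of $s$, then $\rho$ remains the threshold, up to logarithmic factors, for all $s\le\min_{n\ne n'}p_np_{n'}$. For $N=2$ we also reach the optimal number $O(s\log(ep/s))$ of measurements, with a nearly optimal rank when $s\le\min_np_n$.

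Our third contribution concerns identifiability of sparse tensors. Here $\rho$ is the threshold, up to logarithmic factors, for every $N$ and $s$.

### B. Relation to Prior Work

Separation rank goes back to Beylkin and Mohlenkamp [6]. Jokar and Mehrmann [4] computed the spark of one Kronecker product and bounded its restricted isometry constant from below. Duarte and Baraniuk [3] gave an upper bound. For sums, [4] contains only coherence estimates, which cannot certify sparsity beyond $O(\sqrt m)$ when $p\ge2m$. Other works keep a single Kronecker product and restrict the signal to hierarchical [7], [8] or distributed [9] supports. We allow every support. Yamaç et al. [10] learn sums of separable measurement operators and evaluate them experimentally. The RIP results of [11], [12] concern columnwise Khatri–Rao products, which form a different class.

The best previous bound we know for a near-minimal number of measurements comes from taking each row to be an independent Kronecker product of sign vectors. The theory of bounded orthonormal systems [13], [2, Ch. 12] gives the RIP for this matrix, which is a sum of $m\ge s$ separable terms. For square two-way arrays, our bound is smaller by a factor of at least $\sqrt s$, up to logarithms.

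Our chaining argument follows Krahmer, Mendelson, and Rauhut [14], whose method was applied to block diagonal matrices in [15]. Our covering argument is Maurey's empirical method, as in [13], with entrywise sampling in the manner of [16]. The additional step is to split each support and to chain each part with the randomness of a different mode. This is what allows $r$ to fall far below $s/\min_n m_n$.

### C. Organization

Section II states the problem, and Section III proves the necessary condition. Section IV establishes the RIP, Section V treats identifiability, and Section VI concludes. All lemmas are proved in the Appendix.

## II. Preliminaries and Problem Statement

**Notation and Definitions:** Let $N\ge2$, $m=m_{[N]}$, $p=p_{[N]}\ge2$, and $1\le s\le p$. We identify tensors with their vectorizations and reorder modes when convenient. A *mode-$n$ slice* is the set of indices with a given $n$th coordinate. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $P_J$ is the projection onto the coordinates in $J$.

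The set $\Sigma_s$ consists of vectors of norm at most $1$ with at most $s$ nonzero entries. We put

$$\delta_s(B)=\sup_{x\in\Sigma_s}\big|\|Bx\|^2-\|x\|^2\big|,\qquad \|E\|_{(s)}=\sup_{x,y\in\Sigma_s}\langle y,Ex\rangle .$$

Thus $\delta_s(B)\le\|B^TB-I\|_{(s)}$. The *spark* of $B$ is the least number of linearly dependent columns, or $\infty$ if there are none.

Throughout, $L\triangleq\log(ermp)$. The letter $C$ denotes absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. A random variable $Y$ is $\tau$-subgaussian if $\mathbb Ee^{\lambda Y}\le e^{\lambda^2\tau^2/2}$ for all real $\lambda$.

**Sensing Setup for Tensor Data:** Given factors $A_n^k\in\mathbb R^{m_n\times p_n}$, write $A_S^k=\bigotimes_{n\in S}A_n^k$ and $A^k=A^k_{[N]}$.

**Definition 1.** The separation rank of $\Phi\in\mathbb R^{m\times p}$ is the least $r$ for which $\Phi=\sum_{k=1}^rA^k$ for some choice of factors.

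By [5, Lemma 1], this is the rank of a tensor obtained by rearranging the entries of $\Phi$. The *LSR-CS problem* is to determine

- $r_{\rm RIP}$, the least separation rank of a matrix with $\delta_s\le\delta$, for a given $\delta\in(0,1)$;
- $r_{\rm ID}$, the least separation rank of a matrix with spark greater than $s$.

If $\delta_{2s}<\sqrt2-1$, then $\ell_1$ minimization stably recovers all $s$-sparse tensors [1]. The spark exceeds $2s$ exactly when all such tensors are determined by their measurements.

**Probabilistic Tools:** We use four known facts. A prime on a random object denotes an independent copy.

*(F1)* [2, Thm. 8.11] For independent centered $\xi_i$ and vectors $b_{ij}$ in a finite-dimensional normed space,
$$\mathbb E\Big\|\sum_{i\ne j}\xi_i\xi_jb_{ij}\Big\|\le4\,\mathbb E\Big\|\sum_{i,j}\xi_i\xi_j'b_{ij}\Big\|.$$

*(F2)* [17] Let $Z_k$ be independent $d_1\times d_2$ random matrices and $\lambda=\log(e(d_1+d_2))$. If they are centered and $V=\max\{\|\sum\mathbb EZ_kZ_k^T\|,\|\sum\mathbb EZ_k^TZ_k\|\}$, then
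$$\mathbb E\Big\|\sum Z_k\Big\|\lesssim\sqrt{\lambda V}+\lambda\big(\mathbb E\max_k\|Z_k\|^2\big)^{1/2}.$$
If they are fixed matrices multiplied by random signs, the last term can be omitted. If they are instead positive semidefinite, then $\mathbb E\|\sum Z_k\|\le2\|\sum\mathbb EZ_k\|+C\lambda\,\mathbb E\max_k\|Z_k\|$. In all our applications, $\lambda\lesssim L$.

*(F3)* [18, Thm. 5.2.16] If $f$ is convex and $b$-Lipschitz and $\xi$ has independent uniform signs as entries, then $\|f(\xi)-\mathbb Ef(\xi)\|_{L^u}\lesssim b\sqrt u$ for $u\ge1$.

*(F4)* [18, Chs. 2 and 4], [2, Ch. 9] The largest absolute value of $d$ variables that are $\tau$-subgaussian has $L^u$ norm $\lesssim\tau\sqrt{u+\log d}$. If $B^1,\dots,B^r$ are $\mu\times q$ matrices with independent uniform entries $\pm\mu^{-1/2}$ and $q\le p$, then for $\ell,u\ge1$,

$$\Big\|\max_k\max_{|J|\le\ell}\|B^kP_J\|\Big\|_{L^u}\lesssim1+\sqrt{\frac{\ell L+u}{\mu}},\tag{2}$$

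$$\mathbb E\|(B^1)^TB^1-I\|_{(s)}\lesssim\sqrt\eta+\eta,\qquad\eta=\min\{s,q\}L/\mu .\tag{3}$$

## III. Necessary Conditions in the LSR-CS Problem

We first show that a sum of Kronecker products passes its RIP to a weighted stack of its factors. Since the matrices of separation rank at most $r$ need not form a closed set [5, Lemma 2], we also cover their limits.

**Theorem 1.** *Let $\Phi=\sum_{k=1}^rA^k$ and $\emptyset\ne S\subsetneq[N]$. Let $v_k$ be the first column of $A^k_{[N]\setminus S}$, and let $Q$ be the positive semidefinite square root of the Gram matrix of $v_1,\dots,v_r$. Define*
$$B_S=(Q\otimes I_{m_S})\begin{bmatrix}A_S^1\\ \vdots\\ A_S^r\end{bmatrix}.$$
*Then $\delta_s(\Phi)\ge\delta_s(B_S)$ and $\operatorname{spark}(\Phi)\le\operatorname{spark}(B_S)$. Moreover, if a limit of matrices of separation rank at most $r$ has spark greater than $s$, then $m\ge s$ and $r\ge\rho$. In particular, $r_{\rm RIP}\ge r_{\rm ID}\ge\rho$.*

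*Proof.* For $x\in\mathbb R^{p_S}$,
$$\|\Phi(x\otimes e_1)\|^2=\sum_{k,l}\langle v_k,v_l\rangle\langle A_S^kx,A_S^lx\rangle=\|B_Sx\|^2 .$$
This gives the first two claims. It also shows that the map $x\mapsto\Phi(x\otimes e_1)$ has rank at most $rm_S$, which remains true in the limit. If the spark exceeds $s$, this rank is at least $\min\{s,p_S\}$. The cases $S=\emptyset$ and $S=[N]$ of (1) follow from $r\ge1$ and $m\ge s$. Finally, $\delta_s<1$ implies that the spark exceeds $s$. ∎

For $r=1$ and unit-norm columns, the first inequality is [4, Thm. 3.7]. Good stacks alone give no upper bound on $\delta_s(\Phi)$.

*Example.* Take $B^k$ as in (F4) and $\Phi=r^{-1/2}\sum_kB^k\otimes B^k$. By (3), the stack of the matrices $r^{-1/2}B^k$ has expected restricted isometry constant tending to $0$ as $r\to\infty$. Let $|J|=t=\min\{s,q\}$ and $x=\operatorname{vec}(P_J)/\sqrt t\in\Sigma_s$. As a $\mu\times\mu$ matrix, $\Phi x$ has trace $\sqrt{rt}$, so $\|\Phi x\|^2\ge rt/\mu\to\infty$.

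The relation between different modes therefore matters. We next make them independent.

## IV. Restricted Isometry in the LSR-CS Problem

**Generative Model:** From now on, all entries of all factors are independent, and those of $A_n^k$ are uniform on $\{\pm m_n^{-1/2}\}$. We set

$$\Phi=\frac1{\sqrt r}\sum_{k=1}^rA^k,\qquad\Psi_S=\frac1{\sqrt r}\begin{bmatrix}A_S^1\\ \vdots\\ A_S^r\end{bmatrix},\qquad\Delta=\mathbb E\|\Phi^T\Phi-I\|_{(s)}.\tag{4}$$

**Our Approach:** We first reduce $\Delta$ to inner products between independent copies of these matrices. We then split each sparse tensor into parts, the $n$th of which has few entries in every mode-$n$ slice. That part is controlled through the mode-$n$ factors. The bound on its slices keeps the relevant covering numbers small.

### A. Decoupling and Splitting

**Lemma 1.** *Let $O=r^{-1}\sum_{k\ne l}(A^k)^TA^l$. For every seminorm $|\cdot|$, we have $\mathbb E|O|\le4\,\mathbb E|\Phi^T\Phi'|$. Furthermore,*
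$$\Delta\le4\,\mathbb E\|\Phi^T\Phi'\|_{(s)}+4^N\sum_{|S|\ge2}\mathbb E\|\Psi_S^T\Psi_S'\|_{(s)}+\sum_n\mathbb E\|\Psi_{\{n\}}^T\Psi_{\{n\}}-I\|_{(s)},$$
*and $\mathbb E\sup_{x\in\Sigma_s}\|\Psi x\|^2\le1+\Delta$ for $\Psi=\Phi$ and for each $\Psi=\Psi_S$.*

**Lemma 2.** *Let $|S|\ge2$, and let $\theta_n\ge1$ satisfy*
$$\prod_{n\in S}\theta_n\ge s^{|S|-1}.\tag{5}$$
*Every $T\subseteq\prod_{n\in S}[p_n]$ with $|T|\le s$ has a partition $(T_n)_{n\in S}$ such that each mode-$n$ slice contains at most $\theta_n$ points of $T_n$.*

For the rest of this section, $\Psi$ is either $\Psi_S$ with $|S|\ge2$, or $\Phi$ with $S=[N]$. Let $\mathcal X_n\subseteq\mathbb R^{p_S}$ be the set of tensors in $\Sigma_s$ with at most $\theta_n$ nonzero entries in each mode-$n$ slice.

Like any rank-$r$ tensor, the rearrangement of $\Psi$ is linear in the factors of one mode. To make this explicit, fix $n\in S$ and put $R=S\setminus\{n\}$. Write the entries of $x$ as $x_{ij}$, with $i\in[p_n]$ and $j\in[p_R]$. Let $a_j^k$ be column $j$ of $A_R^k$. Let $K_j$ be the matrix with $r$ rows whose $k$th row is

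$$r^{-1/2}(a_j^k)^T\ \text{ if }\Psi=\Phi,\qquad r^{-1/2}(e_k\otimes a_j^k)^T\ \text{ if }\Psi=\Psi_S .$$

Let $G_n$ be the $m_n\times p_nr$ matrix whose column $(i,k)$ is column $i$ of $A_n^k$. Up to the order of its entries,

$$\Psi x=G_nM_n(x),\qquad M_n(x)\triangleq\sum_{i,j}x_{ij}\,e_i\otimes K_j .\tag{6}$$

The map $M_n$ is independent of $G_n$. Since $\langle Z,G_nM\rangle=\langle G_n,ZM^T\rangle$, for fixed $x,z$ and conditionally on the other modes,

$$\langle z,\Psi x\rangle\ \text{ is }\ \big(\|z\|\,\|M_n(x)\|/\sqrt{m_n}\big)\text{-subgaussian.}\tag{7}$$

### B. Covering Numbers

Put $d_0=\sup_{x\in\mathcal X_n}\|M_n(x)\|$. For $h\ge1$, let $d_h$ be the least radius of a covering of $\mathcal X_n$ by at most $2^{2^h}$ of its points, in the seminorm $\|M_n(\cdot)\|$. Define $\Gamma_n=\sum_{h\ge0}2^{h/2}d_h$.

**Lemma 3.** *If (5) holds, then*
$$\mathbb E\|\Psi^T\Psi'\|_{(s)}\lesssim N\sqrt{1+\Delta}\,\sum_{n\in S}\frac{\mathbb E\Gamma_n}{\sqrt{m_n}} .$$

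The next estimate is deterministic. Its useful feature is that $\alpha$ is multiplied by the size and number of the occupied slices, rather than by $s$.

**Lemma 4.** *Suppose that $\alpha,\beta\ge0$ satisfy*
$$\Big\|\sum_{j\in J}K_j^TK_j\Big\|\le\alpha+\beta|J|\quad\text{for all }J\subseteq[p_R].\tag{8}$$
*Then $\Gamma_n\lesssim L^2\sqrt{\alpha(\theta_n+\min\{s,p_n\})+\beta s}$.*

**Lemma 5.** *Let $\mu=\min_{i\in R}m_i$. Condition (8) holds with random $\alpha,\beta\ge0$ such that*
$$\mathbb E\alpha\le\frac{C^NL}{r},\qquad\mathbb E\beta\le\frac{4m_n}{m}+\frac{C^NL^2}{r\mu}.$$

### C. Separation Rank and Number of Measurements

Define

$$\kappa\triangleq\max\left\{1,\ \max_n\frac{\min\{s,p_n\}}{m_n},\ \max_{n\ne n'}\frac{s}{m_nm_{n'}},\ \max_{|S|\ge3}\frac{s}{(s\,m_S)^{1/|S|}}\right\},\tag{9}$$

where the last term is absent for $N=2$.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. If $\delta\in(0,1)$ and*
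$$m\ge C_0^N\delta^{-2}sL^4,\qquad r\ge C_0^N\delta^{-2}\kappa L^6,$$
*then the matrix in (4) satisfies $\mathbb E\,\delta_s(\Phi)\le\delta$.*

*Proof.* Let $\varepsilon=L^2\sqrt{s/m}+L^3\sqrt{\kappa/r}$, which is at most $1$ for large $C_0$. Take $\theta_n=\kappa m_n$. Then (5) holds for $|S|=2$ by the first and third terms of (9), and for $|S|\ge3$ by the fourth.

Lemmas 4 and 5 and Jensen's inequality give
$$\frac{\mathbb E\Gamma_n}{\sqrt{m_n}}\le C^NL^2\left(\frac Lr\cdot\frac{\theta_n+\min\{s,p_n\}}{m_n}+\frac sm+\frac{L^2}{r}\cdot\frac{s}{\mu m_n}\right)^{1/2}\le C^N\varepsilon .$$
Insert this in Lemma 3 to bound the first two terms in Lemma 1. The matrix $\Psi_{\{n\}}$ is a normalized sign matrix with $rm_n$ rows, so (3) bounds each remaining term by $C\varepsilon$. There are at most $2^N$ sets $S$. Hence
$$\Delta\le C^N\varepsilon\sqrt{1+\Delta}.$$
For large $C_0$, the right side is at most $\delta(1+\Delta)/2$. Therefore $\Delta\le\delta$. ∎

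Markov's inequality converts this into a bound in probability. We now compare it with Theorem 1.

**Corollary 1.** *Fix $N$ and $\delta\in(0,1)$. There is a constant $c=c(N,\delta)$ such that, whenever $c\,s\log^4p\le m\le p$, the following hold.*

1. *If $N=2$, or if $s\le\min_np_n$, then $\rho\le r_{\rm RIP}\le c\,\rho\log^6p$.*
2. *If $s\le\min_{n\ne n'}p_np_{n'}$, then $\rho\le r_{\rm RIP}\le c\,\rho\,(m/s)^{1/3}\log^6p$.*

*Proof.* Since $\kappa\le s\le p$, Theorem 2 applies with $r=O(\kappa\log^6p)$ and $L=O(\log p)$. It remains to bound $\kappa$.

For $N=2$ we have $\kappa=\rho$. If $s\le\min_np_n$, every term of (9) is at most $\max\{1,s/\min_nm_n\}\le\rho$.

In the second case, the first three terms of (9) are at most $\rho$. Let $|S|=d\ge3$, and let $m_a,m_b$ be the two smallest row dimensions in $S$. Then $m_am_b\le m_S^{2/d}\le(m\,m_S)^{1/d}$, and so
$$\frac{s}{(s\,m_S)^{1/d}}\le\Big(\frac ms\Big)^{1/d}\frac{s}{m_am_b}\le\Big(\frac ms\Big)^{1/3}\rho.\qquad∎$$

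For two modes, the excess logarithms in $m$ can be removed.

**Theorem 3.** *Let $N=2$, $\delta\in(0,1)$, and $w=s\log(ep/s)$. If $m\ge C\delta^{-2}w$ and $r\min\{m_1,m_2\}\ge C\delta^{-2}wL$, then $\mathbb E\,\delta_s(\Phi)\le\delta$.*

*Proof.* Take $\theta_1=m_2$ and $\theta_2=m_1$, so that (5) holds. Consider $n=1$. Let $\omega$ be the supremum of $\|\sum_ju_jK_j\|$ over $u\in\Sigma_{2m_2}$. Summing squares over slices gives $\|M_1(x-y)\|\le\omega\|x-y\|$ for $x,y\in\mathcal X_1$. For $0<\eta\le1$, the set $\mathcal X_1$ contains a Euclidean $\eta$-net of size at most $(ep/s)^s(5/\eta)^s$. It follows that $\Gamma_1\lesssim\omega\sqrt w$.

If $\Psi=\Phi$, then $\omega$ is the supremum of $r^{-1/2}\sum_kc_k\langle z,A_2^ku\rangle$ over unit vectors $c,z$ and $u\in\Sigma_{2m_2}$. Each of these variables is $(rm_2)^{-1/2}$-subgaussian. Use $1/8$-nets for $c$, for $z$, and for $u$ on each support. By (F4),
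$$\mathbb E\omega^2\lesssim\frac{r+m_2L}{rm_2}=\frac1{m_2}+\frac Lr .$$
If $\Psi=\Psi_{\{1,2\}}$, then $\omega=r^{-1/2}\max_k\sup_u\|A_2^ku\|$, and (2) gives $\mathbb E\omega^2\lesssim L/r$.

The case $n=2$ is symmetric. Lemmas 1 and 3 and (3) now give
$$\Delta\lesssim\left(\sqrt{\frac wm}+\sqrt{\frac{wL}{r\min\{m_1,m_2\}}}\right)\sqrt{1+\Delta},$$
and we conclude as in Theorem 2. ∎

### D. Discussion

Suppose that all $p_n$ equal $q$, all $m_n$ are equal, and $m$ is within logarithmic factors of $s$ and satisfies the hypothesis of Corollary 1. For $s\le q^2$, up to logarithmic factors,

$$r_{\rm RIP}\approx\max\left\{\frac{\min\{s,q\}}{s^{1/N}},\ s^{1-2/N}\right\}.\tag{10}$$

For $N=2$, the required rank grows like $\sqrt s$ until $s=q$ and then decreases like $q/\sqrt s$. The decrease occurs because a row or column holds at most $q$ nonzero entries, while the number of measurements per mode keeps growing. Table I compares the constructions.

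**Table I.** Sensing $s$-sparse $q\times q$ arrays, with logarithmic factors omitted.

| Matrix | Measurements | Separable terms |
|---|---|---|
| One Kronecker product [3], [4] | $\min\{s,q\}^2$ | $1$ |
| Independent rank-one rows [2], [13] | $s$ | $s$ |
| Theorem 2 (optimal by Theorem 1) | $s$ | $\min\{s,q\}/\sqrt s$ |

## V. Identifiability in the LSR-CS Problem

On a fixed support, $\kappa$ can be replaced by $\rho$ for all parameters. This is enough to control the spark. We need one estimate for a single separable term.

**Lemma 6.** $\mathbb E\max_k\sup_{x\in\Sigma_s}\|A^kx\|^2\le(CL)^N\rho$.

**Theorem 4.** *Let $\delta\in(0,1)$, $m\ge C\delta^{-2}sL$, and $r\ge C^N\delta^{-2}\rho L^{N+2}$. For every set $T$ of at most $s$ columns, the corresponding submatrix of $\Phi$ satisfies $\mathbb E\|\Phi_T^T\Phi_T-I\|\le\delta$. Moreover, for Lebesgue-almost every choice of real factors, $\sum_{k=1}^rA^k$ has spark greater than $s$.*

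*Proof.* Let $B_k$ consist of the columns of $A^k$ in $T$. Its entries are centered and uncorrelated, with variance $1/m$. By Lemma 6, $b^2\triangleq\mathbb E\max_k\|B_k\|^2\le(CL)^N\rho$. Put
$$\Delta_T=\mathbb E\|\Phi_T^T\Phi_T-I\|,\qquad D=\mathbb E\Big\|\frac1r\sum_kB_k^TB_k-I\Big\|.$$

As in Rudelson [19], symmetrization and (F2) give
$$D\lesssim\frac{\sqrt L}{r}\,\mathbb E\Big[\max_k\|B_k\|\,\Big\|\sum_kB_k^TB_k\Big\|^{1/2}\Big]\le b\sqrt{\frac Lr}\sqrt{1+D}.$$
Hence $D\le\delta/4$ when the constants in the hypothesis are large.

By Lemma 1, the terms with $k\ne l$ contribute at most $4\,\mathbb E\|W^T\Phi_T\|$, where $W=\Phi_T'$. Condition on $W$ and let $Z_k=r^{-1/2}W^TB_k$. Then
$$\sum_k\mathbb EZ_kZ_k^T=\frac{|T|}{m}W^TW,\qquad\sum_k\mathbb EZ_k^TZ_k=\frac{\|W\|_F^2}{m}I .$$
Both have norm at most $s\|W\|^2/m$. Since $\mathbb E\|W\|\le\sqrt{1+\Delta_T}$, (F2) yields
$$\Delta_T\le\frac\delta4+C\left(\sqrt{\frac{sL}{m}}+\frac{Lb}{\sqrt r}\right)\sqrt{1+\Delta_T}\le\frac\delta4+\frac\delta4(1+\Delta_T).$$
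Thus $\Delta_T\le\delta$.

Since $\delta<1$, some realization of $\Phi_T$ is injective. So $\det(\Phi_T^T\Phi_T)$ is a nonzero polynomial in the entries of the factors. There are finitely many sets $T$, and the zero set of each polynomial has measure zero. ∎

For fixed $N$, Theorems 1 and 4 give $\rho\le r_{\rm ID}\le c\,\rho\log^{N+2}p$ whenever $c\,s\log p\le m\le p$, where $c=c(N)$.

## VI. Conclusion

We determined, up to logarithmic factors, how many Kronecker products a sensing matrix needs. For the RIP, the result covers two-way arrays in general and higher-order tensors in the ranges of Corollary 1. For identifiability, it covers all orders and sparsity levels.

The logarithmic factors have not been optimized. Also, for $N\ge3$, our bounds on $r_{\rm RIP}$ can differ polynomially when $s>\min_{n\ne n'}p_np_{n'}$, or when $s>\min_np_n$ and $m\gg s$. We leave these cases open. For balanced modes and $s$ within logarithmic factors of $p$, attaining $\rho$ would produce RIP matrices of order $s$ with only about $s^{2/N}$ parameters.

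## Appendix: Proofs of Lemmas

*Proof of Lemma 1.* Let $U$ be a uniformly random subset of $[r]$. Then
$$O=4\,\mathbb E_U\,\frac1r\sum_{k\in U,\ l\notin U}(A^k)^TA^l .$$
For fixed $U$, replacing $A^l$ by its primed copy for $l\notin U$ preserves the law of the normalized sum. The result is the conditional expectation of $\Phi^T\Phi'$ given the factors that occur in it. Jensen's inequality gives the first claim.

Expanding the Kronecker products gives
$$\Phi^T\Phi-I=O+\sum_{S\ne\emptyset}D_S\otimes I,\qquad D_S=\frac1r\sum_k\bigotimes_{n\in S}\big((A_n^k)^TA_n^k-I\big).$$
Cut $x$ and $y$ into blocks $x_j,y_j$ indexed by the modes outside $S$. Then $\sum_j\langle y_j,D_Sx_j\rangle\le\|D_S\|_{(s)}\sum_j\|x_j\|\|y_j\|$ for $x,y\in\Sigma_s$, so $\|D_S\otimes I\|_{(s)}\le\|D_S\|_{(s)}$.

For singletons, $D_{\{n\}}=\Psi_{\{n\}}^T\Psi_{\{n\}}-I$. In general, the columns of the factors have unit norm, so $D_S$ is a quadratic form without diagonal terms in the signs of each mode $n\in S$. Apply (F1) conditionally in each of these modes. Choose the diagonal coefficients so that $(A_n^k)^TA_n^k-I$ is replaced by $(A_n^k)^T(A_n^k)'$. This gives $\mathbb E\|D_S\|_{(s)}\le4^{|S|}\mathbb E\|\Psi_S^T\Psi_S'\|_{(s)}$, proving the second claim.

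The last claim is immediate for $\Phi$. For $\Psi_S$, take independent signs $\epsilon_k$ and note that
$$\|\Psi_Sx\|^2=\mathbb E_\epsilon\Big\|r^{-1/2}\sum_k\epsilon_kA^k(x\otimes e_1)\Big\|^2 .$$
The signed sum of matrices has the law of $\Phi$. Move the supremum over $x$ inside $\mathbb E_\epsilon$ and take expectations. ∎

*Proof of Lemma 2.* Let $\emptyset\ne U\subseteq T$. Suppose that, for every $n$, each mode-$n$ slice meeting $U$ contains more than $\theta_n$ of its points. Then the $n$th coordinate takes fewer than $|U|/\theta_n$ values on $U$. Hence
$$|U|<\frac{|U|^{|S|}}{\prod_n\theta_n}\le|U|,$$
a contradiction. So some mode-$n$ slice contains between $1$ and $\theta_n$ points of $U$. Starting from $U=T$, move those points to $T_n$ and repeat. No slice is selected twice. ∎

*Proof of Lemma 3.* By Lemma 2, each element of $\Sigma_s$ is a sum of one element from each $\mathcal X_n$. It suffices to fix $n,n'\in S$ and bound the supremum of $\langle\Psi x,\Psi'y\rangle$ over $x\in\mathcal X_n$ and $y\in\mathcal X_{n'}$.

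Choose optimal coverings of $\mathcal X_n$ as functions of $M_n$. Let $x_h$ be a nearest point to $x$ at level $h$, with $x_0=0$. Define $y_h$ in the same way from the primed factors. By compactness $d_h\to0$, so (6) gives $\Psi x_h\to\Psi x$, and likewise for $y$. Therefore
$$\langle\Psi x,\Psi'y\rangle=\sum_{h\ge1}\langle\Psi(x_h-x_{h-1}),\Psi'y_h\rangle+\sum_{h\ge1}\langle\Psi x_{h-1},\Psi'(y_h-y_{h-1})\rangle .$$

For the first sum, condition on everything except $G_n$. This fixes both families of coverings and $W=\sup_{y\in\Sigma_s}\|\Psi'y\|$. As $x$ and $y$ vary, the $h$th term ranges over at most $2^{3\cdot2^h}$ random variables. By (7), each is $(2d_{h-1}W/\sqrt{m_n})$-subgaussian. By (F4), the conditional expected supremum of the sum is $\lesssim\Gamma_nW/\sqrt{m_n}$.

The variables $W$ and $\Gamma_n$ are independent, and $\mathbb EW\le\sqrt{1+\Delta}$ by Lemma 1. The second sum is handled in the same way, using the primed factors of mode $n'$. Summing over $n,n'$ finishes the proof. ∎

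*Proof of Lemma 4.* Put
$$\theta=\min\{\lfloor\theta_n\rfloor,s\},\quad\sigma=\min\{s,p_n\},\quad t=\min\{s,\theta\sigma\},\quad v=\alpha(\theta+\sigma)+\beta s,\quad b=\sqrt{\alpha+\beta}.$$
Fix $x\in\mathcal X_n$ with support $T$, so that $|T|\le t$. For $a=(i,j)$, write $E_a=e_i\otimes K_j$. By (8), $\|E_a\|\le b$.

*Step 1: Variance and radius.* The matrix $\sum_{a\in T}E_aE_a^T$ is block diagonal, with at most $\theta$ terms in each block. Its norm is at most $\theta b^2\le v$.

Let $c_j\le\sigma$ count the points of $T$ with second index $j$. By (8),
$$\Big\|\sum_{a\in T}E_a^TE_a\Big\|\le\sum_{g=1}^{\sigma}\Big\|\sum_{j:\,c_j\ge g}K_j^TK_j\Big\|\le\alpha\sigma+\beta|T|\le v .$$

For a unit vector $z$, Cauchy–Schwarz within each slice gives
$$\|M_n(x)z\|^2\le\sum_i\Big(\sum_jx_{ij}^2\Big)\sum_{j:\,(i,j)\in T}\|K_jz\|^2\le\alpha+\beta\theta .$$
Thus $d_0^2\le\alpha+\beta\theta\le v$. Moreover,
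$$d_0^2b^2t\le(\alpha+\beta\theta)(\alpha+\beta)t\le\alpha^2\theta\sigma+2\alpha\theta\beta s+\beta^2s^2\le v^2 .\tag{11}$$

*Step 2: Sampling.* Fix an integer $1\le\ell\le t$. Independently for $a\in T$, set $\tilde x_a=x_a/\pi_a$ with probability
$$\pi_a=\min\{1,\ell(x_a^2+1/t)\},$$
and $\tilde x_a=0$ otherwise. Then $\mathbb E\tilde x=x$, the expected support size is at most $2\ell$, and
$$\operatorname{Var}(\tilde x_a)\le\frac1\ell,\qquad|\tilde x_a-x_a|\le\frac{\sqrt t}{2\ell},\qquad|\tilde x_a|\le\sqrt t .$$
By Step 1 and (F2),
$$\mathbb E\|M_n(x-\tilde x)\|\lesssim\eta_\ell\triangleq\sqrt{\frac{Lv}{\ell}}+\frac{Lb\sqrt t}{\ell}.$$
By Markov's inequality, some realization has at most $6\ell$ nonzero entries and error $\lesssim\eta_\ell$. Rounding those entries to multiples of $\ell^{-2}$ adds at most $6b/\ell$ to the error. Over all $x$, there are at most $e^{C\ell L}$ rounded vectors.

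Moving the centers into $\mathcal X_n$ at most doubles the radius. After adding the center $0$, we obtain a covering of size at most $e^{C\ell L}$ and radius
$$\lesssim\min\{d_0,\eta_\ell\}\le\sqrt{\frac{Lv}{\ell}}+\sqrt{\frac{Ld_0b\sqrt t}{\ell}}\le2\sqrt{\frac{Lv}{\ell}},$$
where the last step uses (11).

*Step 3: Summation.* Let $C_1$ be a large absolute constant. For $2^h\le C_1tL$, we have $2^{h/2}d_h\lesssim L\sqrt v$. This follows from $d_h\le d_0$ when $2^h\lesssim L$, and otherwise from Step 2 with $\ell$ of order $2^h/L$. There are $O(L)$ such levels.

For the remaining levels, round $x$ itself to a grid of mesh $\eta\le1$. This gives at most $(Cp/\eta)^t$ centers and radius $\lesssim bt\eta$. Hence $d_h\lesssim btp\,2^{-2^h/t}$. For large $C_1$, the levels with $2^h>C_1tL$ contribute $\lesssim b\le\sqrt v$ in total. Thus $\Gamma_n\lesssim L^2\sqrt v$. ∎

*Proof of Lemma 5.* Let $\ell=\lceil\mu/L\rceil$ and $u=2\ell L\ge2$. For $i\in R$, put
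$$Y_i=\max_k\max_{|J|\le\ell}\|A_i^kP_J\| .$$
If $\ell=1$, then $Y_i=1$. Otherwise $\ell L\le2\mu$, and (2) gives $\|Y_i\|_{L^u}\le C$. By independence, every product of distinct $Y_i$ has $L^u$ norm at most $C^N$.

Any $J\subseteq[p_R]$ with $|J|\le\ell$ lies in a product of sets of size at most $\ell$. Hence $\|A_R^kP_J\|\le Y\triangleq\prod_{i\in R}Y_i$. An arbitrary $J$ splits into at most $1+|J|/\ell$ such sets.

*The case $\Psi=\Psi_S$.* The matrix in (8) is block diagonal with blocks $r^{-1}A_R^kP_J(A_R^k)^T$. We may therefore take $\alpha=Y^2/r$ and $\beta=Y^2/(r\ell)$.

*The case $\Psi=\Phi$.* The norm in (8) equals $F_J^2/r$, where
$$F_J=\big\|[A_R^1P_J\ \cdots\ A_R^rP_J]\big\|.$$
Let $|J|\le\ell$. Since $\mathbb E\,a_j^k(a_j^k)^T=I/m_R$, the positive semidefinite case of (F2) gives
$$\mathbb EF_J\le\sqrt{2r|J|/m_R}+C^N\sqrt L .$$

As a function of the signs in one mode $i\in R$, the variable $F_J$ is convex. Perturbing each $A_i^k$ by a matrix $H^k$ changes it by at most
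$$\Big(\sum_k\|H^k\|_F^2\Big)^{1/2}\prod_{i'\in R\setminus\{i\}}Y_{i'} .$$
Its Lipschitz constant in those signs is therefore at most $m_i^{-1/2}\prod_{i'\ne i}Y_{i'}$. Write $\mathbb E_i$ for expectation over mode $i$. By (F3) and $u/m_i\le4L$,
$$\|F_J-\mathbb E_iF_J\|_{L^u}\le C^N\sqrt L .$$
Average over the modes one at a time. Conditional expectations contract $L^u$, so $\|F_J-\mathbb EF_J\|_{L^u}\le C^N\sqrt L$.

There are at most $p^\ell\le e^{u/2}$ nonempty sets $J$ of size at most $\ell$. Consequently
$$H\triangleq\max_{|J|\le\ell}\Big(F_J-\sqrt{2r|J|/m_R}\Big)_+$$
satisfies $\mathbb EH^2\le\|H\|_{L^u}^2\le C^NL$. For these sets, $F_J^2\le4r|J|/m_R+2H^2$. Splitting an arbitrary $J$ gives (8) with
$$\alpha=\frac{2H^2}{r},\qquad\beta=\frac4{m_R}+\frac{2H^2}{r\ell}.$$
Here $m_R=m/m_n$. In both cases, $1/\ell\le L/\mu$ gives the stated bounds. ∎

*Proof of Lemma 6.* Let $\ell_n=\lceil m_n/L\rceil$ and $Y_n=\max_k\max_{|J|\le\ell_n}\|A_n^kP_J\|$. As in the preceding proof, $\mathbb EY_n^2\le C$.

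Let $Z$ be a matrix with rows $z_1,\dots,z_{p_n}$. Sort the rows by decreasing norm and group them into blocks of size $\ell_n$. The Frobenius norm of each block after the first is at most $\ell_n^{-1/2}$ times the sum of the row norms in the preceding block. Hence
$$\|A_n^kZ\|_F\le Y_n\Big(\|Z\|_F+\ell_n^{-1/2}\sum_i\|z_i\|\Big).\tag{12}$$

Let $|x|_S$ be the sum of the Euclidean norms of the subtensors obtained by fixing the indices in $S$, so that $|x|_\emptyset=\|x\|$. We claim that
$$\|A^kx\|\le\Big(\prod_nY_n\Big)\sum_{S\subseteq[N]}\Big(\prod_{n\in S}\ell_n\Big)^{-1/2}|x|_S .$$
To see this, apply (12) in mode $1$ and use induction on $N$ for the mode-$1$ slices $x_i$. For $1\notin S$, we have $\sum_i|x_i|_S=|x|_{S\cup\{1\}}$, and Minkowski's inequality gives $(\sum_i|x_i|_S^2)^{1/2}\le|x|_S$. These two relations complete the induction.

For $x\in\Sigma_s$, Cauchy–Schwarz gives $|x|_S\le\sqrt{\min\{s,p_S\}}$. The sum over $S$ is therefore at most $2^NL^{N/2}\sqrt\rho$. Square and use the independence of the $Y_n$. ∎
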